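# Square-Root Scaling of Output Burstiness for Independent Stationary Nodes with Mean-Tracking Service Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network calculus bounds the burstiness of a flow leaving $H$ nodes in series by the quantity that bounds its end-to-end backlog, which grows at least linearly in $H$. This paper asks how much burstiness a path really creates. We consider work-conserving nodes with bounded, stationary and mutually independent capacity processes. Arrivals and service are described by statistical envelopes with stable rates and with error functions that decay faster than every power. Suppose that each service envelope stays within $O(t^\kappa)$ of the mean service, for some $\kappa<1$. Then the output burstiness, for any positive rate correction, is $O(\sqrt H)$. So are the backlog at the $H$-th node and the delay jitter of a constant-rate flow. No Markov or mixing assumption is made, and the exponent does not depend on $\kappa$. The order $\sqrt H$ is attained with leaky-bucket cross traffic. Without the condition on the mean, the output burstiness is still $o(H)$, uniformly over the network laws. Linear growth returns if independence or stationarity is dropped, or if the service process is only a lower bound on the service.

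**Keywords:** Stochastic Network Calculus, Output Burstiness, Delay Jitter, Last Passage Percolation

## 1. Introduction

A flow that crosses a network is delayed and also distorted. The distortion determines the buffer it needs at the next node and the playout buffer at its destination. Network calculus [2, 3] describes it by an output envelope, obtained by de-convolving the arrival envelope with the network service envelope. Angrishi and Killat [1] define service envelopes on stationary service processes. They state network bounds on backlog, delay and output burstiness, with a separate version for independent nodes, and they analyze how the first two scale with the number of nodes $H$. The third has the same burst term as the backlog bound. This is also true of the other network output bounds that we know. The burst term is $O(H\log H)$ for exponentially bounded traffic [4] and $O(H)$ for independent nodes [5]. The closed-form output bounds of [6] grow at least linearly, and their deterministic versions are optimal for some schedulers. Smaller bursts are known in different settings, such as exponential servers with Poisson input [7] and the limit of many multiplexed sources [8]. We know of no sublinear bound based on envelopes.

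In this paper we show that the output burstiness of independent stationary nodes has a scaling law of its own. We keep the envelope definition of [1]. We assume that the nodes are work-conserving with bounded capacity and that the error functions decay faster than every power. The results are as follows.

1. If the service envelopes are within $O(t^\kappa)$ of the mean service for some $\kappa<1$, the output burstiness, the backlog at node $H$ and the jitter of a constant-rate flow are $O(\sqrt H)$ (Theorems 3.1 and 3.2). This covers the Markov modulated on-off cross traffic of [1], served with priority, and it allows long-range dependence.
2. Without that condition, the mean output burstiness is $O(H/(\log H)^{c_0})$ for an absolute constant $c_0>0$ (Theorem 3.3).
3. When the link rate is at least twice the guaranteed rate, the order $\sqrt H$ is attained (Theorem 4.1). The order $H$ is attained if independence, stationarity or exactness of the service process is given up (Theorem 4.2).

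The starting point is that output bursts are differences of the end-to-end backlog at two times, so that only the fluctuation of the backlog matters. The backlog is a last passage time. For independent site weights, variance bounds of linear order or better are known [9, 10]. Here only whole nodes are independent, and resampling a node can change the backlog by almost the full time that the optimal path spends there. Our main step shows that long stays are rare when the fluctuations of shorter networks are small. This improves the fluctuation exponent, and finitely many repetitions bring it to $1/2$. We borrow a counting argument from greedy lattice animals [11], the comparison of fluctuations with superadditivity from [12], and the moment form of the Efron–Stein inequality from [13].

Section 2 sets up the model and reduces output burstiness to backlog fluctuations. Section 3 proves the upper bounds, Section 4 constructs the networks for the lower bounds, and Section 5 concludes. Time is discrete throughout. We write $x_+=\max(x,0)$, $x_-=(-x)_+$ and $\|X\|_q=(E|X|^q)^{1/q}$.

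## 2. Statistical Network Calculus for Work-Conserving Nodes

Node $h$ can transmit $c_h(t)$ units of the through flow in slot $t\in\mathbb Z$. Its service process is $S_h(s,t)=\sum_{s<u\le t}c_h(u)$. The network is empty at time $0$, and $A(t)$ denotes the arrivals in $(0,t]$. With $D_0=A$ and $D_h(0)=0$, the departures are

$$D_h(t)=\min\{D_{h-1}(t),\,D_h(t-1)+c_h(t)\}.\tag{1}$$

Let $f\otimes g(s,t)=\min_{s\le u\le t}\{f(s,u)+g(u,t)\}$, and for cumulative processes let $f(s,t)=f(t)-f(s)$. Then (1) gives $D_h=D_{h-1}\otimes S_h$. The network output is therefore

$$D=D_H=A\otimes S_{net},\qquad S_{net}=S_1\otimes\cdots\otimes S_H.$$

For a rate correction $\delta>0$, the *output burstiness* is

$$\Sigma_H(t)=\max_{0\le s\le t}\{D(s,t)-(\rho+\delta)(t-s)\},$$

where $\rho$ is the rate of the arrival envelope. A tail bound on $\Sigma_H(t)$ is a sample path envelope for the departures.

An error function is *rapidly decreasing* if it is non-increasing and is $o(\sigma^{-q})$ for every $q$. We fix two such functions $\varepsilon_g,\varepsilon_s$ and constants $0<\rho<\mu\le C$.

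**Definition 2.1.** The arrivals are *admissible* if, for $0\le s\le t$ and $\sigma\ge0$,

$$P\{A(s,t)>\rho(t-s)+\sigma\}\le\varepsilon_g(\sigma).\tag{2}$$

The network is *admissible* if $c_1,\dots,c_H$ are independent, strictly stationary processes with values in $[0,C]$ and, for $s\le t$ and $\sigma\ge 0$,

$$P\{S_h(s,t)<\mu(t-s)-\sigma\}\le\varepsilon_s(\sigma).\tag{3}$$

The nodes may have different laws. The arrivals may be non-stationary and may depend on the nodes.

**Definition 2.2.** Fix $K\ge0$ and $0<\kappa<1$, and let $\mu_h=Ec_h(0)$. An admissible network is *mean-tracking* if also

$$P\{S_h(s,t)<\mu_h(t-s)-K(t-s)^\kappa-\sigma\}\le\varepsilon_s(\sigma).\tag{4}$$

Both (3) and (4) are service envelopes in the sense of [1]. We write $x\lesssim y$ if $x\le cy$, where $c$ depends only on the fixed parameters and on the rates and exponents under discussion. It never depends on $H$, on $t$, on a block length or on the laws.

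We use Boole's inequality as in [1, Lemma 2.1]. If $P\{\xi_\ell>\sigma\}\le\varepsilon(\sigma)$ for all $\ell\ge1$, with $\varepsilon$ rapidly decreasing, then for $\eta,\lambda>0$

$$P\Big\{\sup_{\ell\ge1}(\xi_\ell-\eta\ell^{\lambda})>\sigma\Big\}\le\sum_{\ell\ge1}\varepsilon(\sigma+\eta\ell^{\lambda}).\tag{5}$$

The right side is again rapidly decreasing, so the positive part of the supremum has all moments.

For an example, take a link of rate $C$ that gives priority to stationary cross traffic $A_c$ of mean rate $m<C-\rho$. Let $Q_c$ be the steady-state backlog of the cross traffic. Then $\mu_h=C-m$ and

$$S_h(s,t)\ge C(t-s)-A_c(s,t)-Q_c(s).$$

Suppose that $P\{A_c(0,t)>mt+xt^{\chi}\}\le Me^{-\theta_0x}$ for some $\chi<1$, and take $\kappa\in(\chi,1)$. Since $t^\chi\le(t^\kappa+\sigma)^{\chi/\kappa}$, the cross traffic has the envelope $mt+t^\kappa$ with a rapidly decreasing error function. By (5), the tail of $Q_c$ decreases rapidly too. Hence (3) and (4) hold for any $\mu\in(\rho,C-m)$ and a suitable $\varepsilon_s$.

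Chernoff's bound with $\theta$ of order $t^{-1/2}$ gives $\chi=1/2$ for $(\sigma(\theta),\rho_c(\theta))$-constrained traffic with $\sigma(\theta)=O(1/\theta)$ and $\rho_c(\theta)=m+O(\theta)$ as $\theta\to0$. This includes Markov modulated on-off sources. Larger values of $\chi$ allow long-range dependence.

The first lemma controls sums of independent processes sampled at adversarial, ordered times. Its counting argument follows [11].

**Lemma 2.1.** Let $q\ge1$ and $p\ge4q$. Let $Y_1,\dots,Y_n$ be independent non-negative processes with $\frac1n\sum_j\sup_tEY_j(t)^p\le y^p$. There is a random variable $G$ with $\|G\|_q\lesssim y$ such that, for all integers $t_1\le\dots\le t_n\le0$,

$$\sum_jY_j(t_j)\le Gn\,(1+|t_1|/n)^{1/2}.$$

***Proof:*** For $m\ge1$, let $M_m$ be the largest value of the sum subject to $|t_1|<nm$. Divide $(-nm,0]$ into $n$ cells of $m$ slots. For $x>0$, mark a pair ($j$, cell) if $Y_j$ exceeds $x$ in that cell. Let $N_x$ be the largest number of marked pairs with strictly increasing $j$ and non-decreasing cells. Then $M_m\le\int_0^\infty N_x\,dx$.

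Let $\pi_j$ be the largest marking probability in row $j$. The average $\bar\pi$ of the $\pi_j$ is at most $\min\{1,my^p/x^p\}$. With $w=4n\sqrt{\bar\pi}$, independence gives, for $1\le i\le n$,

$$P\{N_x\ge i\}\le\binom{n+i-1}{i}\frac{(n\bar\pi)^i}{i!}\le\Big(\frac{2e^2n^2\bar\pi}{i^2}\Big)^i\le\Big(\frac wi\Big)^{2i}.$$

So $P\{N_x\ge i\}\le\min\{1,w^2/i^2\}$ and $EN_x\le2w$. As $N_x\le n$, we get $\|N_x\|_q\le8n\bar\pi^{1/(2q)}$. Integrating in $x$ gives $\|M_m\|_q\le16nm^{1/p}y$.

Put $G=\sqrt2\,n^{-1}\sum_{i\ge0}2^{-i/2}M_{2^i}$. Then $\|G\|_q\lesssim y$, because $p\ge4$. The least $i\ge0$ with $|t_1|<2^in$ satisfies $2^i\le2(1+|t_1|/n)$, and the claim follows. ∎

We next introduce a reference flow of constant rate $r\in(0,\mu)$ that has been running forever. Put

$$X_h(s,t)=r(t-s)-S_h(s,t),\qquad\gamma=\frac{\mu-r}2,\qquad Z_h(t)=\sup_{\ell\ge0}\{X_h(t-\ell,t)+\gamma\ell\}.$$

By (3) and (5), $\|Z_h(t)\|_q\lesssim1$ for every $q$. For an interval $I=[i,j]$ of nodes, define

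$$B_I(t)=\sup_{t_{i-1}\le t_i\le\dots\le t_j=t}\ \sum_{h\in I}X_h(t_{h-1},t_h),\qquad b_I=EB_I(t).\tag{6}$$

We call a sequence $(t_h)$ a *path*, and we call $\ell_h=t_h-t_{h-1}$ its *stay* at node $h$. Each $B_I$ is non-negative and stationary. The processes $\bar D_h(t)=rt-B_{[1,h]}(t)$, with $\bar D_0(t)=rt$, are non-decreasing and satisfy (1) on all of $\mathbb Z$. They are the steady-state departures of the reference flow, and $B_I$ is its backlog when it is fed directly into the nodes $I$.

We abbreviate $B(t)=B_{[1,H]}(t)$, $B=B(0)$, $b=EB$ and $\bar D=\bar D_H$.

**Lemma 2.2.** In an admissible network the following hold for every $q\ge1$.

(a) The supremum in (6) is attained. Choose an optimal path for $B$ by a fixed rule, and let $T=-t_0$. Then $\|T\|_q\lesssim H$ and $\|B\|_q\lesssim H$.

(b) Let $Y_1,\dots,Y_H$ be non-negative processes that are independent of one another and satisfy $\|Y_h(t)\|_{8q}\le y$. They may depend on the nodes. Along the optimal path, $\|\sum_hY_h(t_h)\|_q\lesssim Hy$.

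(c) If an interval $J$ is partitioned into intervals $I_1<\dots<I_m$, then $B_J(0)$ is at least a sum of independent variables distributed as $B_{I_1}(0),\dots,B_{I_m}(0)$. In particular, $\sum_Ib_I\le b$ for any disjoint intervals $I$.

***Proof:*** A path of duration $T$ has value at most $\sum_hZ_h(t_h)-\gamma T$. By Lemma 2.1 this is at most $GH(1+T/H)^{1/2}-\gamma T$, where $\|G\|_{2q}\lesssim1$. The constant path has value $0$. So the supremum is attained, and $T\le H(1+2G^2/\gamma^2)$ on any optimal path. Together with $B\le rT$ this proves (a).

Part (b) follows from Lemma 2.1 with exponent $2q$, part (a) and the Cauchy–Schwarz inequality.

For (c), put $\tau_m=0$, and let $\tau_{i-1}$ be the start of the optimal path for $B_{I_i}(\tau_i)$. Concatenating these paths gives $B_J(0)\ge\sum_iB_{I_i}(\tau_i)$. The time $\tau_i$ and the terms with larger index depend only on nodes after $I_i$. Given those nodes, $B_{I_i}(\tau_i)$ has the law of $B_{I_i}(0)$, by independence and stationarity. ∎

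The last lemma of this section takes the place of the de-convolution bound. Only the centered backlog appears in it.

**Lemma 2.3.** Let the arrivals and the network be admissible, and let $\rho<r<\min\{\mu,\rho+\delta\}$. Then for all $q\ge1$ and $t\ge0$,

$$\|\Sigma_H(t)\|_q\lesssim\sqrt H+\|B-b\|_{q+2}.$$

***Proof:*** Define the shaped input $A^r(t)=\min_{0\le u\le t}\{A(u)+r(t-u)\}$. Its increments lie in $[0,r]$. By (2) and (5), every moment of $Q(t)=A(t)-A^r(t)$ is bounded uniformly in $t$. Let $D^r=A^r\otimes S_{net}$, so that $D^r\le D$.

A node with queue $x$, arrivals $a$ and capacity $c$ in a slot emits $\min\{x+a,c\}$ and retains $(x+a-c)_+$. Both quantities are monotone in $x$ and $a$. Induction over nodes and slots therefore gives $D^r(s,t)\le\bar D(s,t)$ for $0\le s\le t$.

Let $u^*=t-T(t)$ be the start of the optimal path for $B(t)$. For $0\le u<u^*$, optimality gives

$$S_{net}(u,t)-S_{net}(u^*,t)\ge r(u^*-u)\ge A^r(u^*)-A^r(u).$$

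So the minimum that defines $D^r(t)$ is attained at some $u\ge\max\{u^*,0\}$. For that $u$,

$$D(t)-D^r(t)\le Q(u)\le M:=(1+T(t))^{1/2}\max_{0\le j\le t}\frac{Q(t-j)}{(1+j)^{1/2}}.$$

For $p>2$, the $p$-th moment of the last maximum is at most $\sum_j(1+j)^{-p/2}EQ(t-j)^p\lesssim1$. Hence $\|M\|_q\lesssim\sqrt H$, and $D(s,t)\le\bar D(s,t)+M$ for all $0\le s\le t$.

Now let $n=\lceil1+\|B-b\|_{q+2}\rceil$ and $\eta=\rho+\delta-r$. The variables $U_j=(B(t-jn)-B(t))/n$ satisfy $\|U_j\|_{q+2}\le2$, by stationarity. If $(j-1)n<t-s\le jn$, then $\bar D(s,t)\le rjn+nU_j$. Therefore

$$\Sigma_H(t)\le M+n\Big(\rho+\delta+\sup_{j\ge1}(U_j-\eta j)_+\Big).$$

The $q$-th moment of the supremum is at most $\sum_jE|U_j|^{q+2}/(\eta j)^2\lesssim1$. ∎

## 3. Scaling of End-to-End Output Bounds

We first bound the fluctuation of $B$ in mean-tracking networks, for a fixed $r\in(0,\mu)$. For $\beta\in[1/2,1]$, consider the statement

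$$\mathsf P(\beta):\qquad\|(B-b)_+\|_q\lesssim H^\beta\quad\text{for every }q\ge1,\text{ every }H\text{ and every mean-tracking network.}$$

Lemma 2.2(a) gives $\mathsf P(1)$. Every interval of nodes is itself a mean-tracking network, so $\mathsf P(\beta)$ applies to each $B_I$.

The next lemma is the central estimate. A long stay costs a path an amount proportional to its length. If the path is cut at its long stays, the remaining pieces can recover only their own fluctuations.

**Lemma 3.1.** Assume $\mathsf P(\beta)$, and let $\alpha>\beta$. For an integer $1\le k\le H$, let $L_k=\sum_h\ell_h\mathbf 1\{\ell_h>k^\alpha\}$ be the time that the optimal path spends in stays longer than $k^\alpha$. Then

$$L_k\le\frac2\gamma(b-B)_++\Theta_k,\qquad\text{where }\|\Theta_k\|_q\lesssim Hk^{\alpha-1}\text{ for every }q.$$

***Proof:*** Put $\tau=\gamma k^\alpha/4$ and

$$U_h(t)=(Z_h(t)-\tau)_++\sum_{I:\ \max I=h,\ |I|\le k}(B_I(t)-b_I-\tau)_+.$$

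We have $(x-\tau)_+\le x_+^j/\tau^{j-1}$ for $j\ge1$. By $\mathsf P(\beta)$, each term of $U_h(t)$ thus has $p$-norm $\lesssim k^{\beta j-\alpha(j-1)}$. Taking $j$ large gives $\|U_h(t)\|_p\lesssim k^{-2}$ for every $p$.

The process $U_h$ depends only on nodes $h-k+1,\dots,h$. So the $U_h$ with $h$ in one residue class modulo $k$ are independent. Apply Lemma 2.2(b) to each of the $k$ classes, with zero in the other rows. This gives

$$\Big\|\sum_hU_h(t_h)\Big\|_q\lesssim H/k.\tag{7}$$

Divide the network into $n=\lceil H/k\rceil$ consecutive blocks of at most $k$ nodes. Call node $h$ slow if $\ell_h>k^\alpha$, and let $m$ be the number of slow nodes. Deleting the slow nodes from the blocks leaves at most $n+m$ disjoint intervals.

On such an interval $I$, with last node $h$, the optimal path collects at most

$$B_I(t_h)\le b_I+\tau+U_h(t_h).$$

At a slow node $h$ it collects at most

$$Z_h(t_h)-\gamma\ell_h\le\tau+U_h(t_h)-\gamma\ell_h.$$

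Adding these bounds and using Lemma 2.2(c), we obtain

$$B\le b+(n+2m)\tau-\gamma L_k+\sum_hU_h(t_h).$$

Since $2m\tau\le\gamma L_k/2$, the claim holds with $\Theta_k=\frac2\gamma\big(n\tau+\sum_hU_h(t_h)\big)$, by (7). ∎

Let $B^{(h)}$ be the value of $B$ when $c_h$ is replaced by an independent copy $c_h'$. Write $E'$ for the expectation over the copies. For $\nu\ge2$, define

$$\Delta_h=(B-B^{(h)})_+,\qquad V_\nu=\sum_hE'\Delta_h^\nu,\qquad Y=B-m_0,$$

where $m_0$ is a median of $B$.

**Lemma 3.2.** Assume $\mathsf P(\beta)$. Let $\nu\ge2$, $p=\nu-1+\kappa$ and $\alpha>\beta$, with $\alpha p\ne1$. Then

$$V_\nu\lesssim Y_-^p+R_\nu,\qquad\text{where }\|R_\nu\|_q\lesssim H^{\max\{1,\alpha p\}}\text{ for every }q.$$

***Proof:*** By (4) and (5), all moments of

$$\tilde Z_h(t)=\sup_{\ell\ge0}\{\mu_h\ell-S_h(t-\ell,t)-(K+1)\ell^\kappa\}$$

are bounded. Write $S=S_h(t_{h-1},t_h)$ and $S'=S_h'(t_{h-1},t_h)$. Using the original optimal path in the resampled network gives $\Delta_h\le(S'-S)_+\le C\ell_h$.

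Since $E'S'=\mu_h\ell_h$, the positive and negative parts of $S'-\mu_h\ell_h$ have the same mean. Hence, for $\ell_h\ge1$,

$$E'\Delta_h\le E'(\mu_h\ell_h-S')_++(\mu_h\ell_h-S)_+\lesssim\ell_h^\kappa+\tilde Z_h(t_h).$$

Distinguishing whether or not $\tilde Z_h(t_h)\le\ell_h^\kappa$, we get

$$E'\Delta_h^\nu\le(C\ell_h)^{\nu-1}E'\Delta_h\lesssim\ell_h^p+\tilde Z_h(t_h)^{p/\kappa}.$$

By Lemma 2.2(b), the sum over $h$ of the last term has $q$-norm $\lesssim H$.

For the first term, let $k$ run over the powers of two up to the largest one $k_*\le H$. Sorting the stays by length gives

$$\sum_h\ell_h^p\le H+\sum_{k<k_*}(2k)^{\alpha(p-1)}L_k+L_{k_*}^p.$$

We insert Lemma 3.1, with $x=(b-B)_+$. The terms containing $x$ are

$$\lesssim H^{\alpha(p-1)}x+x^p\lesssim H^{\alpha p}+x^p.$$

The terms containing the $\Theta_k$ have $q$-norm

$$\lesssim H\sum_{k<k_*}k^{\alpha p-1}+H^{\alpha p}\lesssim H^{\max\{1,\alpha p\}}.$$

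Finally, $x\le Y_-+|b-m_0|$, and

$$|b-m_0|\le E|B-m_0|\le E|B-b|=2E(B-b)_+\lesssim H^\beta.\qquad∎$$

We can now bound the fluctuation of the backlog and of the virtual delay $W(t)=\min\{d\ge0:\bar D(t+d)\ge rt\}$.

**Theorem 3.1.** Let a flow of constant rate $r\in(0,\mu)$ cross a mean-tracking network of $H$ nodes in steady state. Then for every $q\ge1$,

$$\|B-EB\|_q\lesssim\sqrt H,\qquad\|W(t)-EW(t)\|_q\lesssim\sqrt H.$$

The proof uses the Efron–Stein inequality [14, Theorem 3.1]. It states that a square-integrable function $f$ of independent random elements satisfies $\operatorname{Var}f\le\sum_hE(f-f^{(h)})_+^2$, where $f^{(h)}$ has its $h$-th argument resampled. We apply it to powers of $Y$, in the manner of [13].

***Proof:*** Let $g$ be non-decreasing with $g(0)=0$ and polynomial growth. Then $g(Y)$ has median $0$. A mean and a median differ by at most one standard deviation, so

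$$Eg(Y)^2\le2\operatorname{Var}g(Y)\le2\sum_hE\big(g(Y)-g(Y-\Delta_h)\big)^2.$$

For $q\ge3$, take $g(y)$ to be $y$, then $y_+^{q/2}$, then $\operatorname{sgn}(y)|y|^{q/2}$. The mean value theorem gives

$$EY^2\le2EV_2,\tag{8}$$

$$EY_+^q\lesssim E[Y_+^{q-2}V_2],\tag{9}$$

$$E|Y|^q\lesssim E[|Y|^{q-2}V_2]+EV_q.\tag{10}$$

All these moments are finite by Lemma 2.2(a).

We first improve the exponent. Assume $\mathsf P(\beta)$, and put $\lambda=(3+\kappa)/4<1$ and $\beta'=\max\{1/2,\lambda\beta\}$. Choose $\alpha>\beta$ with $\alpha(1+\kappa)\le2\lambda\beta$ and $\alpha(1+\kappa)\ne1$. Lemma 3.2 gives

$$V_2\lesssim Y_-^{1+\kappa}+R_2,\qquad\|R_2\|_q\lesssim H^{2\beta'}\text{ for every }q.$$

By (8), $\|Y\|_2^2\lesssim\|Y\|_2^{1+\kappa}+H^{2\beta'}$. As $\kappa<1$, it follows that $|b-m_0|\le\|Y\|_2\lesssim H^{\beta'}$.

In (9) the term with $Y_-$ vanishes, because $Y_+Y_-=0$. Hölder's inequality then gives $\|Y_+\|_q^2\lesssim\|R_2\|_{q/2}\lesssim H^{2\beta'}$. So $\mathsf P(\beta')$ holds. Starting from $\mathsf P(1)$, a number of steps depending only on $\kappa$ proves $\mathsf P(1/2)$.

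We now treat both tails. Fix $q\ge3$, and choose $\alpha>1/2$ with $\alpha(1+\kappa)<1$ and $\alpha(q-1+\kappa)\le q/2$. Apply Lemma 3.2 with $\nu=2$ and with $\nu=q$, and substitute in (10):

$$\|Y\|_q^q\lesssim\|Y\|_q^{q-1+\kappa}+H\|Y\|_q^{q-2}+H^{q/2}.$$

Hence $\|Y\|_q\lesssim\sqrt H$, and $\|B-b\|_q\le2\|Y\|_q$. Smaller $q$ follow by monotonicity of the norms.

For an integer $d\ge0$, the event $W(t)>d$ is the event $B(t+d)>rd$. So $W(t)$ has the law of $\lceil B/r\rceil$, which proves the second bound. ∎

The main result follows for general through traffic.

**Theorem 3.2.** Let admissible arrivals cross a mean-tracking network, and let $\delta>0$. There is a rapidly decreasing function $\varepsilon$, depending only on $\delta$ and the fixed parameters, such that the following hold for all $H\ge1$, $t\ge0$ and $\sigma\ge0$.

1. Output burstiness:
$$P\Big\{\max_{0\le s\le t}\{D(s,t)-(\rho+\delta)(t-s)\}>\sigma\sqrt H\Big\}\le\varepsilon(\sigma).$$
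2. Backlog at the last node:
$$P\big\{D_{H-1}(t)-D_H(t)>\sigma\sqrt H\big\}\le\varepsilon(\sigma).$$

***Proof:*** Lemma 2.3 and Theorem 3.1 give $\|\Sigma_H(t)\|_q\le c_q\sqrt H$ for every $q$. The first claim follows from Markov's inequality, with $\varepsilon(\sigma)=\min\{1,\inf_q(c_q/\sigma)^q\}$.

For the second claim, use the rate correction $\delta=(\mu-\rho)/2$. Then

$$D_{H-1}(t)-D_H(t)=\max_s\{D_{H-1}(s,t)-S_H(s,t)\}\le\Sigma_{H-1}(t)+\max_s\{(\rho+\delta)(t-s)-S_H(s,t)\}.$$

The last maximum has bounded moments by (3) and (5), and so has $\Sigma_0(t)$ by (2) and (5). Enlarging $\varepsilon$ completes the proof. ∎

Condition (4) entered only through Lemma 3.2. Without it, the linear bound can still be improved, uniformly over all networks with a given envelope.

**Theorem 3.3.** There is an absolute constant $c_0>0$ such that, for admissible arrivals, any admissible network with $H\ge4$ and any $\delta>0$,

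$$E\,\Sigma_H(t)\lesssim\frac H{(\log H)^{c_0}}.$$

***Proof:*** Fix $r$ as in Lemma 2.3. Let $N$ be the largest integer with $N^N\le H$, so that $N\gtrsim\sqrt{\log H}$. For $0\le i\le N$, divide the nodes into consecutive blocks of $N^i$ nodes, the last possibly shorter. Let $s_i$ be the sum of $b_I$ over these blocks. By Lemma 2.2,

$$0\le s_0\le\dots\le s_N\le b\lesssim H.$$

So $s_{i+1}-s_i\lesssim H/N$ for some $i<N$. Put $k=N^{i+1}$, and let $J_1,\dots,J_n$ be the blocks at level $i+1$. Then $H\le nk\le2H$.

By Lemma 2.2(c), $B_{J_j}(0)\ge\Gamma_j$, where $\Gamma_j$ is a sum of at most $N$ independent backlogs of level $i$. By Lemma 2.2(a), $\operatorname{Var}\Gamma_j\lesssim k^2/N$. Also $\sum_jE(B_{J_j}(0)-\Gamma_j)=s_{i+1}-s_i$. The processes $F_j(t)=(B_{J_j}(t)-b_{J_j})_+/k$ therefore satisfy

$$\frac1n\sum_jEF_j(0)\le\frac1{nk}\sum_j\Big(E(B_{J_j}(0)-\Gamma_j)+E|\Gamma_j-E\Gamma_j|\Big)\lesssim N^{-1/2}.$$

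Since $EF_j^8\le(EF_j)^{1/2}(EF_j^{15})^{1/2}$ and $EF_j^{15}\lesssim1$, the average of $EF_j(0)^8$ is $\lesssim N^{-1/4}$.

Let $t^\flat$ be $t$ rounded down to a multiple of $\lceil kN^{-1/8}\rceil$. As $rt-B_J(t)$ is non-decreasing, $B_J(t)\le B_J(t^\flat)+rkN^{-1/8}$. Define

$$Y_j(u)=\max\{F_j(t^\flat):\lceil t/k\rceil=u\}.$$

This is a maximum of at most $3N^{1/8}$ variables, so the average of $\sup_uEY_j(u)^8$ is $\lesssim N^{-1/8}$.

Cut the optimal path at the ends of the blocks, and put $u_j=\lceil t_{\max J_j}/k\rceil$. Lemma 2.2(c) and Lemma 2.1, with $q=2$ and $p=8$, give

$$B-b\le rnkN^{-1/8}+k\sum_jY_j(u_j)\le2rHN^{-1/8}+2HG(1+T/H)^{1/2},$$

where $\|G\|_2\lesssim N^{-1/64}$. Thus $\|B-b\|_1=2E(B-b)_+\lesssim HN^{-1/64}$. By interpolation,

$$\|B-b\|_3\le\|B-b\|_1^{1/6}\|B-b\|_5^{5/6}\lesssim HN^{-1/384}.$$

Lemma 2.3 with $q=1$ completes the proof, with $c_0=1/768$. ∎

## 4. Worst-Case Example

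This section constructs networks in which every node is almost a constant-rate server, while the path as a whole produces large bursts. Fix $0<\rho<\rho'<\mu$ and $C\ge2\mu$. Here $\rho'$ plays the role of $\rho+\delta$. The through flow has constant rate $\rho$, and $\bar D_h$ now denotes its steady-state departures. Put

$$a=\tfrac14\min\{\rho,\ \mu-\rho'\}.$$

Node $h$ is specified by a bit $\xi_h$ and a function $a_h$ with values in $[0,a]$. We take $a_h\equiv0$ for odd $h$. Slot $t$ is *high* at node $h$ if $t\equiv\xi_h\pmod2$, and *low* otherwise. The capacity is

$$c_h(t)=\begin{cases}a_h(t),&t\text{ low},\\2\mu-a_h(t-1),&t\text{ high}.\end{cases}$$

A low slot and the following high slot together have capacity $2\mu$. Hence on every sample path

$$|S_h(s,t)-\mu(t-s)|\le\mu.\tag{11}$$

This is the service left at a link of rate $C$ by priority cross traffic that brings $C-c_h(t)$ in slot $t$. That traffic conforms to a leaky bucket with rate $C-\mu$ and burst $\mu$.

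Let $N_h$ be the number of $j<h$ with $\xi_j\ne\xi_{j+1}$. Call an even node $j$ *active* if $\xi_j$ differs from both $\xi_{j-1}$ and $\xi_{j+1}$. Define

$$F_h(u)=\rho u+\sum_{j<h,\ j\text{ active}}a_j(u+N_{j+1}).$$

The following lemma says that, within a range of rates, the network adds the signals $a_j$ to the flow without smoothing them.

**Lemma 4.1.** Suppose that $a\le F_h(u)-F_h(u-1)\le\mu-a$ for all $u\in\mathbb Z$ and $h\le H$. Then for all $t$,

$$F_H(t-N_H)-\mu\le\bar D_H(t)\le F_H(t-N_H).$$

***Proof:*** Let $e_h=a_h$ if $h$ is even and $\xi_h\ne\xi_{h-1}$, and let $e_h=0$ otherwise. We prove two statements by induction on $h$:

(i) $\bar D_h(t)=F_h(t-N_h)$ at every high slot $t$ of node $h$.

(ii) Node $h$ emits $e_h(t)$ in every low slot $t$.

With the hypothesis on $F_h$, these imply that node $h$ emits at least $a$ in each high slot and at most $2\mu-a$ in any two consecutive slots. The source also emits at most $2\mu-a$ in two slots.

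Suppose that the input of node $h$ obeys this two-slot bound. An interval that ends in a high slot consists of low-high pairs and possibly one leading high slot. Each of these has capacity at least $2\mu-a$, which covers its input. So $\bar D_h(t)=\bar D_{h-1}(t)$ at high slots. In a low slot $t$, the node therefore starts empty and emits the minimum of its input and $a_h(t)$. This proves (i) and (ii) for $h=1$.

Let $h\ge2$ and $\xi_h=\xi_{h-1}$. Then $N_h=N_{h-1}$ and $F_h=F_{h-1}$, which gives (i). The output in a low slot is $\min\{e_{h-1}(t),a_h(t)\}$. This is zero, because one of $h-1$ and $h$ is odd.

Let instead $\xi_h\ne\xi_{h-1}$. A low slot of node $h$ is high at node $h-1$ and receives at least $a$, which gives (ii). A high slot $t$ of node $h$ is low at node $h-1$, so

$$\bar D_h(t)=F_{h-1}(t-1-N_{h-1})+e_{h-1}(t)=F_h(t-N_h).$$

The last step uses $N_h=N_{h-1}+1$, and that $e_{h-1}$ equals $a_{h-1}$ if node $h-1$ is active and is zero otherwise.

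The stated inequalities follow from (i), (ii) and the hypothesis on $F_H$. ∎

We need a rate profile that exceeds $\rho'$ somewhere and stays in the range allowed by Lemma 4.1. Put $\lambda=(\rho'+\mu)/2-\rho$, and fix an integer $d\ge2\lambda/\rho$. Let $\mathcal T$ be the space of real trigonometric polynomials of degree at most $d$ with zero constant term. Using the Fejér kernel, define

$$\psi(x)=\frac\lambda d\Big(\frac1{d+1}\Big|\sum_{j=0}^de^{\mathrm ijx}\Big|^2-1\Big)\in\mathcal T.$$

Then $-\rho/2\le\psi\le\lambda=\psi(0)$. Choose $x_1\in(0,1)$ with $\psi\ge\lambda-a/2$ on $[0,x_1]$. The choice of $a$ gives

$$a\le\rho+v\psi\pm a\le\mu-a\quad(0\le v\le1),\qquad\rho+\psi-a\ge\rho'+a/2\quad\text{on }[0,x_1].\tag{12}$$

**Theorem 4.1.** Let $0<\rho<\rho'<\mu$ and $C\ge2\mu$. There are $x_0,p_0>0$ with the following property. For every large $H$ there are $H$ independent stationary nodes satisfying (11), and an integer $n$, such that for the input $A(t)=\rho t$ and all large $s$,

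$$P\big\{D(s,s+n)>\rho'n+x_0\sqrt H\big\}\ge p_0.$$

These networks are mean-tracking, with $K=0$ and $\varepsilon_s(\sigma)=\mathbf 1\{\sigma<\mu\}$. The order $\sqrt H$ in Theorems 3.1 and 3.2 is therefore optimal.

***Proof:*** Let the $\xi_h$ be independent fair bits. Independently, for even $j$, let the $g_j$ be independent and uniform on the ball $\{g\in\mathcal T:\|g\|_\infty\le a/2\}$. Put

$$a_j(t)=a/2+g_j(t/\sqrt H).$$

Translations act orthogonally on $\mathcal T$ and preserve the ball, so the law of $g_j$ is translation invariant. The nodes are thus independent and stationary, with mean capacity $\mu$.

Fix $s$, and let $\tilde g_j(x)=g_j\big(x+(s+N_{j+1}-N_H)/\sqrt H\big)$. Given the bits, the $\tilde g_j$ are again independent and uniform on the ball. Let $\chi_j$ be the indicator that node $j$ is active. Regarding $F_h$ as a function of a real variable,

$$F_h'(u)=\rho+\frac1{\sqrt H}\sum_{j<h,\ j\text{ even}}\chi_j\,\tilde g_j'(x),\qquad x=\frac{u-s+N_H}{\sqrt H}.$$

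The indicators of $\xi_j\ne\xi_{j+1}$ are independent fair bits, and different even nodes use disjoint pairs of them. So the $\chi_j$ are independent with mean $1/4$. The $\chi_j\tilde g_j'$ are therefore independent, identically distributed, bounded and centered vectors in the finite-dimensional space $\mathcal T$. Their covariance is non-degenerate, because differentiation is a bijection of $\mathcal T$.

By Donsker's theorem, the normalized partial sums, indexed by $v=h/H$, converge to a non-degenerate Brownian motion in $\mathcal T$. Such a Brownian motion stays within distance $a/2$ of the path $v\mapsto v\psi$, $0\le v\le1$, with positive probability. Hence there is $p_0>0$ such that, for large $H$ and with probability at least $2p_0$,

$$|F_h'(u)-\rho-(h/H)\psi(x)|\le a\qquad\text{for all }u\text{ and all }h\le H.$$

On this event, (12) shows that Lemma 4.1 applies. With $n=\lfloor x_1\sqrt H\rfloor$ it gives

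$$\bar D(s,s+n)\ge(\rho'+a/2)n-\mu>\rho'n+x_0\sqrt H,$$

where $x_0=ax_1/4$ and $H$ is large.

The initially empty network has $D(t)=\bar D(t)$ whenever the optimal path for $B(t)$ starts at a non-negative time. The probability of this tends to one as $t\to\infty$, which proves the stated inequality.

Since $\bar D(s,s+n)-\rho n=B(s)-B(s+n)$, the standard deviations of $B$ and $W$ are $\Omega(\sqrt H)$. An additional node of constant rate $\rho'$ holds a backlog above $x_0\sqrt H$ with probability at least $p_0$. The extended network is mean-tracking with $\rho'$ in place of $\mu$. ∎

The same construction shows which assumptions are responsible for the sublinear scaling.

**Theorem 4.2.** Let $0<\rho<\rho'<\mu$, $C\ge2\mu$ and $A(t)=\rho t$. For every large $H$, each of the following classes contains a network in which, for some $s$ and $n$, the excess $D(s,s+n)-\rho'n$ is $\Omega(H)$ with probability bounded away from zero.

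1. Independent work-conserving nodes that satisfy (11) but need not be stationary.
2. Jointly stationary work-conserving nodes that satisfy (11) but need not be independent.
3. Nodes for which only $D_h\ge D_{h-1}\otimes\hat S_h$ is required, with the independent and stationary service processes $\hat S_h(s,t)=(\mu(t-s)-\mu)_+$.

***Proof:*** Take $\xi_h\equiv h\pmod2$. Then every even $j<H$ is active, and $N_{j+1}=j$. Let $m_h$ be the number of even $j<h$. Choose $g\in\mathcal T$ and $\zeta>0$ with $g'=\zeta\psi$ and $\|g\|_\infty\le a/2$. With $\omega=1/(\zeta m_H)$ and a phase $\phi$, put

$$a_j(t)=a/2+g(\omega(t-j)+\phi)\qquad\text{for even }j.$$

Then $F_h'(u)=\rho+(m_h/m_H)\psi(\omega u+\phi)$, and Lemma 4.1 applies by (12). Let $n=\lfloor x_1/(2\omega)\rfloor$, which is of order $H$. Whenever $\omega(s-N_H)+\phi$ lies in $[0,x_1/2]$ modulo $2\pi$,

$$\bar D(s,s+n)\ge\rho'n+an/2-\mu.$$

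By (11) the optimal paths have bounded duration, so $D=\bar D$ after a deterministic time. Fix $s$ beyond that time.

For a suitable constant $\phi$ the nodes are deterministic, and hence independent. This proves the first claim. For the second, let $\phi$ be uniform on $[0,2\pi)$, and flip all the $\xi_h$ together according to one independent fair bit. The network is then jointly stationary, and the burst has probability at least $x_1/(4\pi)$. For the third, (11) gives $\hat S_h\le S_h$, so either network satisfies the required inequalities. ∎

The third case explains why the existing output bounds are at least linear. They use only a lower bound on the departures, and no argument based on that information alone can do better.

## 5. Conclusion

For independent, stationary, work-conserving nodes with bounded capacity and rapidly decreasing error functions, the output burstiness grows more slowly than the linear bounds of network calculus. When the service envelopes track the mean to within $O(t^\kappa)$ for some $\kappa<1$, its worst-case order is exactly $\sqrt H$. The same holds for the backlog at the last node and for the jitter of a constant-rate flow.

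The lower bound is a worst case over networks chosen for each $H$, and a particular traffic law may give smaller bursts. The constants in the upper bounds are not explicit. For envelopes that do not track the mean, we have placed the worst case between $\sqrt H$ and $H/(\log H)^{c_0}$, and its exact order remains open. So does the case of FIFO multiplexing, where the service left to a flow depends on the flow itself.

## References

[1] K. Angrishi, U. Killat, Probabilistic performance analysis of networks using an improved network service envelope approach, arXiv:1108.5428 (2011).

[2] J.-Y. Le Boudec, P. Thiran, Network Calculus, Springer, 2001.

[3] C.-S. Chang, Performance Guarantees in Communication Networks, Springer, 2000.

[4] F. Ciucu, A. Burchard, J. Liebeherr, Scaling properties of statistical end-to-end bounds in the network calculus, IEEE Transactions on Information Theory 52 (2006) 2300–2312.

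[5] M. Fidler, An end-to-end probabilistic network calculus with moment generating functions, in: Proceedings of IWQoS, 2006.

[6] Y. Ghiassi-Farrokhfal, J. Liebeherr, A. Burchard, Statistical analysis of link scheduling on long paths, arXiv:1101.1237 (2011).

[7] P. J. Burke, The output of a queuing system, Operations Research 4 (1956) 699–704.

[8] Y. Ying, R. Mazumdar, C. Rosenberg, F. Guillemin, The burstiness behavior of regulated flows in networks, in: Proceedings of IFIP Networking, 2005.

[9] H. Kesten, On the speed of convergence in first-passage percolation, Annals of Applied Probability 3 (1993) 296–338.

[10] B. T. Graham, Sublinear variance for directed last-passage percolation, arXiv:0909.1352 (2009).

[11] J. B. Martin, Linear growth for greedy lattice animals, Stochastic Processes and their Applications 98 (2002) 43–66.

[12] K. S. Alexander, Approximation of subadditive functions and convergence rates in limiting-shape results, Annals of Probability 25 (1997) 30–55.

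[13] S. Boucheron, O. Bousquet, G. Lugosi, P. Massart, Moment inequalities for functions of independent random variables, Annals of Probability 33 (2005) 514–560.

[14] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.
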